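# The Cost of a Smooth Reference Determinant for Generating Molecular Ground States

Claude

*Autonomous unpublished manuscript*

**Abstract.** Generative models for molecular ground states apply a learned circuit to a reference determinant that depends on the nuclear coordinates. The reference should overlap well with the ground state and should vary continuously, but mean-field solutions often fail to do both. We determine exactly how much overlap continuity costs. Suppose that at each geometry some determinant has fidelity at least $F$ with the ground state. The best fidelity that a continuous reference can guarantee is $F$ for $F\ge 2/3$, is $2\sqrt{2F(2F-1)}-2(2F-1)$ for $1/2\le F\le 2/3$, and is zero for $F\le 1/2$. This law holds for any number $d$ of nuclear coordinates. We achieve it, to any accuracy, with a classical procedure that averages determinants and never accesses the ground state. The resulting reference has derivatives bounded independently of the numbers of electrons and orbitals. The same law gives the exact cost of keeping all orbital symmetries. At $F=1/2$, the number of continuous references needed to avoid exponentially small overlap jumps from one to $\Theta(d)$.

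## I. Introduction

Chemistry usually requires ground states over a whole region of nuclear geometries, and preparing each one separately on a quantum computer is expensive. Ceroni *et al.* [1] proposed learning the entire family at once. A classical neural network maps a geometry $R$ to the angles of a circuit, and the circuit acts on the Hartree–Fock determinant at $R$.

This reference determinant has two jobs. Its overlap with the ground state supplies the initial training signal. Its orbitals also define the meaning of the qubits, so irregularities in the orbitals pass into the function that the network must learn. The two jobs conflict in the experiments of Ref. [1] on H$_4$. Restricted orbitals gave a poor model. Unrestricted orbitals did much better, but they bifurcate, and the fidelity of the model dips near the bifurcation.

We ask whether this conflict belongs to the Hartree–Fock method or to determinants themselves. *If a good determinant exists at every geometry, how good a determinant can be chosen continuously?* We answer this question exactly. Continuity is free above fidelity $2/3$, has an explicit size-independent cost between $1/2$ and $2/3$, and can cost all of the overlap at $1/2$.

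Bifurcations of mean-field solutions go back to Coulson and Fischer [2], and the related conflict between accuracy and symmetry is Löwdin's symmetry dilemma [3]. Determinants of maximal overlap, and their stability, were studied in Refs. [4, 5]. The closest result to ours is due to Paul, Zhao and Dai [6], following work on product states [7]. They prove that a stationary determinant of fidelity above $2/3$ is the unique best one, and that this threshold is sharp. A unique maximizer is continuous, so the value of our law for $F>2/3$ follows from their theorem. Our contribution covers the range where uniqueness fails. There, an optimal continuous reference must sometimes sit in the valley between two better determinants.

Heightman *et al.* [8] found an obstruction to continuous models that comes from a nontrivial ground-state bundle. Our obstruction already occurs on an interval and does not involve the phase of the state. Practical ways to obtain smooth orbitals include Grassmann interpolation [9], Procrustes orbitals [10] and holomorphic Hartree–Fock theory [11]. We know of no size-independent fidelity guarantee for these methods across a change of branch. Our procedure uses the leading eigenspace of a mean projector, a notion of average familiar from consensus algorithms on manifolds [12]. The new ingredients are a fermionic inequality for this eigenspace and a reweighted flow along which the inequality can be integrated without loss.

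We state the problem and the main theorem in Sec. II. In Sec. III we construct the reference. In Sec. IV we prove that the construction is optimal and study the regime $F\le1/2$. Sec. V gives examples.

## II. Reference Determinants in the Generative Model

Consider $N$ electrons in $n>N$ spin-orbitals, with Hamiltonian

$$H(R)=\sum_{pq}h_{pq}(R)\,a_p^\dagger a_q+\frac12\sum_{pqrs}h_{pqrs}(R)\,a_p^\dagger a_q^\dagger a_ra_s,\qquad R\in[0,1]^d. \tag{1}$$

We use an orthonormal basis in which the coefficients are continuous, such as symmetrically orthonormalized atomic orbitals. A nondegenerate ground state $\psi(R)$ is then continuous. Continuity of states always means continuity up to phase.

A *determinant* is a unit vector $\Phi=f_1\wedge\dots\wedge f_N$, and $P_\Phi$ is the $n\times n$ projector onto its occupied orbitals. We write

$$F_*(\psi)=\max_\Phi|\langle\Phi|\psi\rangle|^2 .$$

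For an $n\times n$ matrix $k$, the operator $\hat k=\wedge^Nk$ applies $k$ to every electron. The operators $a^\dagger(f)$ and $a(f)$ create and annihilate the orbital $f$, and $\|\cdot\|_2$ is the Hilbert–Schmidt norm.

**Definition 1.** A *reference* is a family of determinants $\Theta(R)$ such that $P_{\Theta(R)}$ is continuous in $R$.

If the model uses orbitals given by a unitary $V(R)$, its circuit must learn the target $\hat V(R)^\dagger\psi(R)$. A smooth reference on the cube can be given smooth orbitals by parallel transport along rays, and the target is then as smooth as $\psi$. Conversely, suppose that the only orbital symmetries of the ground states are scalars. Compactness of the unitary group then shows that a continuous target forces the occupied space to be continuous.

Define

$$c(F)=\begin{cases}0,&F\le 1/2,\\ 2\sqrt{2F(2F-1)}-2(2F-1),&1/2\le F\le 2/3,\\ F,&F\ge 2/3.\end{cases}$$

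**Theorem 1 (Cost of Continuity).** *For every $d\ge1$ and $0<F\le1$,*

$$\inf_{\psi}\ \sup_{\Theta}\ \min_{R\in[0,1]^d}|\langle\Theta(R)|\psi(R)\rangle|^2=c(F).$$

*The supremum is over references. The infimum is over all $N$, $n$ and continuous families with $F_*(\psi(R))\ge F$ for every $R$. Its value is unchanged if $\psi(R)$ is required to be the nondegenerate ground state of a Hamiltonian of the form (1).*

The proof is completed in Sec. IV C. The function $c$ enters through its inverse. For $0\le q\le 1$, define $\varphi(q)$ by

$$\sqrt{\varphi(q)}=\max_{0\le u\le1}\Big[u\sqrt q+(1-u^2)\sqrt{(1-q)/2}\,\Big]. \tag{2}$$

For $q\le2/3$ the maximum is at $u^2=q/(2-2q)$, which gives $\varphi(q)=(2-q)^2/(8-8q)$. For $q\ge2/3$ it is at $u=1$, which gives $\varphi(q)=q$. Thus $\varphi$ increases from $1/2$ to $1$, and solving the quadratic shows that its inverse is $c$.

## III. Constructing a Smooth Reference

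We will interpolate between determinants by averaging them. Let $\Phi$ be a random determinant with distribution $\mu$, and put

$$\xi=\mathbb E\,\Phi,\qquad G=\|\xi\|^2,\qquad \gamma=\mathbb E\,P_\Phi .$$

Let $D$ be the one-body density matrix of $\xi$, defined by $\langle f|D|f\rangle=\|a(f)\xi\|^2$. Then $\|a^\dagger(f)\xi\|^2=\langle f|(G-D)|f\rangle$, so $0\le D\le G$.

### A. An Inequality for Occupation Numbers

**Lemma 1.** *If $G>1/2$, then $\gamma$ has exactly $N$ eigenvalues in $[G,1]$, and its other eigenvalues lie in $[0,1-G]$. The projector $Q$ onto the lower group of eigenvalues satisfies*

$$\operatorname{Tr}QD\le(1-G)\operatorname{Tr}Q\gamma. \tag{3}$$

*Proof.* Fix an orbital $f$ and consider the random orbital $h=(P_\Phi-\gamma)f$. It satisfies $\mathbb Eh=0$ and $\mathbb E\|h\|^2=\langle f|(\gamma-\gamma^2)|f\rangle$. Put $\beta(h)=a(h)+a^\dagger(h)$. Since $a(P_\Phi f)\Phi=a(f)\Phi$ and $a^\dagger(P_\Phi f)\Phi=0$, we have

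$$\beta(h)\Phi=a((1-\gamma)f)\Phi-a^\dagger(\gamma f)\Phi .$$

Averaging, and using $\mathbb E\beta(h)=0$, gives

$$a((1-\gamma)f)\,\xi-a^\dagger(\gamma f)\,\xi=\mathbb E\,\beta(h)(\Phi-\xi).$$

The two terms on the left have different particle numbers, so they are orthogonal. On the right, $\beta(h)^2=\|h\|^2$ and $\mathbb E\|\Phi-\xi\|^2=1-G$. As $f$ is arbitrary, the Cauchy–Schwarz inequality gives

$$(1-\gamma)D(1-\gamma)+\gamma(G-D)\gamma\le(1-G)(\gamma-\gamma^2).$$

This simplifies to

$$D-\gamma D-D\gamma\le(1-G)\gamma-\gamma^2. \tag{4}$$

Let $f$ be a unit eigenvector of $\gamma$ with eigenvalue $\lambda$, and let $\nu=\langle f|D|f\rangle\in[0,G]$. Then Eq. (4) reads

$$(1-2\lambda)\nu\le\lambda(1-G-\lambda).$$

If $\lambda>1/2$, we use $\nu\le G$ to get $G(1-\lambda)\le\lambda(1-\lambda)$, so $\lambda\ge G$. If $\lambda\le1/2$, the left side is nonnegative, so $\lambda\le1-G<1/2$. In this case $G>1/2$ also gives $1-G-\lambda\le(1-2\lambda)(1-G)$, and hence $\nu\le(1-G)\lambda$. Summing over these eigenvectors proves Eq. (3).

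It remains to count the eigenvalues. Put $A=\frac12-\gamma$, which is invertible, and $A'=\frac G2-D$. By Eq. (4),

$$AA'+A'A\ge A^2+(2G-1)/4>0 .$$

Every $A_s=(1-s)A+sA'$ with $0\le s\le1$ therefore satisfies $AA_s+A_sA>0$, and so has no kernel. Hence $A$ and $A'$ have equally many negative eigenvalues.

Since $\mathbb E\langle\Phi|\xi\rangle=G$, some determinant $\Phi_0$ has $|\langle\Phi_0|\xi\rangle|\ge G$. For a unit orbital $f$ occupied in $\Phi_0$, the projector $a^\dagger(f)a(f)$ fixes $\Phi_0$, so $\langle f|D|f\rangle\ge G^2>G/2$. For an unoccupied one, the same argument gives $\langle f|(G-D)|f\rangle>G/2$. Thus $A'$ has exactly $N$ negative eigenvalues. ∎

### B. Averaging Determinants

For an invertible matrix $k$, put

$$Y(k)=\mathbb E\|\hat k\Phi\|,\qquad S(k)=\|\hat k\xi\|^2 .$$

Reweight $\mu$ by the factor $\|\hat k\Phi\|/Y$, and let $\mu_k$ be the resulting distribution of the determinant $\hat k\Phi/\|\hat k\Phi\|$. Its mean vector is $\hat k\xi/Y$. Let $\gamma(k)$ be its mean projector, and let $Q(k)$ project onto the eigenvalues of $\gamma(k)$ below $1/2$.

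We continuously damp the orbitals that are currently less than half occupied:

$$\dot k=-Q(k)\,k,\qquad k(0)=1. \tag{5}$$

The *average* $B_T$ is the determinant formed from the $N$ leading eigenvectors of $k(T)^\dagger k(T)$.

If the columns of $C$ are the orbitals of $\Phi$, then $\|\hat k\Phi\|^2=\det(C^\dagger k^\dagger kC)$. Thus Eq. (5) involves only one-body matrices. It does not depend on the phases of the determinants, which we may choose freely in the analysis.

**Theorem 2 (Averaging Inequality).** *Suppose $x=2G-1>0$. Then the solution of Eq. (5) exists for all $t\ge0$. Whenever $e^{-2T}<x$, the determinant $B_T$ is well defined up to phase, and*

$$|\langle B_T|\xi\rangle|^4\ge2G-1-2e^{-2T}. \tag{6}$$

*The limit $B_\infty$ exists and satisfies Eq. (6) with $T=\infty$.*

*Proof.* By Lemma 1, the right side of Eq. (5) is smooth on the open set of invertible $k$ with $S>Y^2/2$. Along a solution, $\frac{d}{dt}\hat k=-\mathcal N_Q\hat k$, where $\mathcal N_Q$ counts the electrons in the range of $Q$. Put $b=\operatorname{Tr}Q\gamma(k)\ge0$. Differentiating, and applying Eq. (3) to $\mu_k$, gives

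$$\dot Y=-bY,\qquad \dot S=-2\langle\hat k\xi|\mathcal N_Q|\hat k\xi\rangle\ge-2b\,(Y^2-S).$$

The quantity $J=Y^2(2S-Y^2)$ therefore satisfies

$$\dot J\ge bY^2\big[-2(2S-Y^2)-4(Y^2-S)+2Y^2\big]=0 .$$

Now $J(0)=x$, $Y\le1$ and $S^2-J=(S-Y^2)^2$. It follows that

$$2S/Y^2-1\ge x,\qquad S\ge\sqrt x . \tag{7}$$

Since $\frac{d}{dt}\|kf\|^2=-2\|Qkf\|^2$, the singular values $s_1\ge\dots\ge s_n$ of $k(t)$ lie in $[e^{-t},1]$. Together with Eq. (7), this keeps the solution in a compact part of its domain on every bounded time interval. Hence it exists for all time.

Equation (7) also gives $s_1\cdots s_N=\|\hat k\|\ge x^{1/4}$. By Lemma 1, $Q$ has rank $n-N$, so $\det k=e^{-(n-N)t}$. Using again that every singular value lies in $[e^{-t},1]$, we obtain

$$s_N^2\ge\sqrt x,\qquad s_{N+1}^2\le e^{-2t}/\sqrt x . \tag{8}$$

So $B_T$ is well defined when $e^{-2T}<x$. It is the leading right singular vector of the contraction $\hat k(T)$, whose other singular values are at most $s_{N+1}$. Therefore

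$$\sqrt x\le S\le|\langle B_T|\xi\rangle|^2+e^{-2T}/\sqrt x .$$

Rearranging and squaring gives Eq. (6). Finally, $k^\dagger k$ is nonincreasing, and by Eq. (8) its limit has rank exactly $N$. Hence $B_T$ converges up to phase. ∎

**Corollary 1.** *Let $\psi$ be a state with $\mathbb E|\langle\Phi|\psi\rangle|\ge\omega>1/\sqrt2$. If $T\le\infty$ satisfies $e^{-2T}<2\omega^2-1$, then*

$$|\langle B_T|\psi\rangle|^2\ge c\big((\omega-e^{-T})^2\big).$$

*Proof.* Choose the phases so that $\langle\Phi|\psi\rangle\ge0$. Then $\langle\xi|\psi\rangle\ge\omega$ and $G\ge\omega^2$. Put $u=|\langle B_T|\xi\rangle|$ and $q=|\langle B_T|\psi\rangle|^2$. By Eq. (6),

$$G-u^2\le\tfrac12(1-u^2)^2+e^{-2T}.$$

Split $\xi$ and $\psi$ along $B_T$ and its orthogonal complement. Equation (2) then gives

$$\omega\le u\sqrt q+\sqrt{G-u^2}\sqrt{1-q}\le\sqrt{\varphi(q)}+e^{-T},$$

which is the claim. ∎

The average is computed without knowing $\psi$, so this guarantee holds simultaneously for every state that satisfies the hypothesis.

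### C. Interpolating Between Geometries

**Theorem 3 (Smooth Reference).** *Let $\psi(R)$ be continuous, with $F_*(\psi(R))\ge F>1/2$, and let $\epsilon>0$. There is a $C^\infty$ reference whose fidelity with $\psi(R)$ is at least $c(F)-\epsilon$ everywhere. It can be computed from arbitrary determinants of fidelity at least $F$ at the points of a sufficiently fine grid.*

*Suppose also that $\min_\phi\|\psi(R)-e^{i\phi}\psi(R')\|\le L\|R-R'\|_\infty$. Then a grid with $C(1+L)$ points per coordinate suffices, and*

$$\|\partial P_{\Theta(R)}/\partial R_j\|_2\le C(1+L)\qquad\text{for all }j,$$

*where $C$ depends only on $F$ and $\epsilon$.*

*Proof.* Choose $\eta>0$ such that $\sqrt F-2\eta>1/\sqrt2$ and $c((\sqrt F-2\eta)^2)\ge c(F)-\epsilon$. Put $\omega=\sqrt F-\eta$ and $x_0=2\omega^2-1$. Fix a finite $T$ with $e^{-T}\le\eta$ and $e^{-2T}\le x_0/2$.

Take a grid of spacing $h$ such that $\psi$ changes by at most $\eta$, up to phase, over sup-distance $h$. In the Lipschitz case we can take $1/h=1+\lceil L/\eta\rceil$. Let $\Phi_i$ be the given determinant at the grid point $R_i$, and write $P_i=P_{\Phi_i}$.

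Fix a smooth $\chi\ge0$, compactly supported in $(-1,1)$, whose integer translates sum to one. Set

$$p_i(R)=\prod_{j=1}^d\chi\big((R-R_i)_j/h\big).$$

Let $\Theta(R)$ be the average $B_T$ of the $\Phi_i$ with weights $p_i(R)$.

Near a given $R$, only indices with $\|R-R_i\|_\infty<h$ contribute, and each of these has $|\langle\Phi_i|\psi(R)\rangle|\ge\omega$. Corollary 1 gives the fidelity bound. Smoothness follows from the smooth dependence of Eq. (5) on the weights and from the gap in Eq. (8).

We now bound the derivative. Let $\delta$ denote $\partial/\partial R_j$, so that $\|\delta p\|_1\le2\|\chi'\|_\infty/h$. Any two contributing determinants satisfy $2\omega^2\le1+|\langle\Phi_i|\Phi_l\rangle|$. In terms of their principal angles $\theta_m$, this says $\prod_m\cos\theta_m\ge x_0$. Hence

$$\|P_i-P_l\|_2^2=2\sum_m\sin^2\theta_m\le4\log(1/x_0).$$

Let $P_i^k$ project onto the range of $kP_i$. We have

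$$(1-P_l^k)P_i^k=(1-P_l^k)\,k\,(1-P_l)P_i\,k^{-1}P_i^k .$$

For projectors of equal rank, $\|P-P'\|_2^2=2\|(1-P')P\|_2^2$. For $t\le T$ we have $\|k\|\le1$ and $\|k^{-1}\|\le e^T$. Therefore $\|P_i^k-P_l^k\|_2$, and hence $\|P_i^k-\gamma(k)\|_2$, is at most

$$\Delta=2e^T\sqrt{\log(1/x_0)} .$$

Put $X=(\delta k)k^{-1}$. Then

$$\delta P_i^k=(1-P_i^k)XP_i^k+\text{h.c.},\qquad \delta\log\|\hat k\Phi_i\|=\operatorname{Re}\operatorname{Tr}P_i^kX .$$

The weights $w_i=p_i\|\hat k\Phi_i\|/Y$ of $\mu_k$ consequently satisfy

$$\delta w_i=w_i\operatorname{Re}\operatorname{Tr}\big[(P_i^k-\gamma)X\big]+\frac1Y\Big(\delta p_i\|\hat k\Phi_i\|-w_i\sum_l\delta p_l\|\hat k\Phi_l\|\Big).$$

Using $Y\ge\sqrt S\ge x_0^{1/4}$ and $\sum_i\delta w_i=0$, we find

$$\|\delta w\|_1\le\Delta\|X\|_2+2x_0^{-1/4}\|\delta p\|_1,\qquad \|\delta\gamma\|_2\le2\|X\|_2+\Delta\|\delta w\|_1 .$$

By Lemma 1 and Eq. (7), the two groups of eigenvalues of $\gamma(k)$ are separated by at least $x_0$. Thus $\|\delta Q\|_2\le\|\delta\gamma\|_2/x_0$. Grönwall's inequality, applied to $\frac{d}{dt}\delta k=-(\delta Q)k-Q\,\delta k$, now gives

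$$\|\delta k(T)\|_2\le C'(x_0,T)\,\|\delta p\|_1 .$$

Finally, the gap of $k^\dagger k$ in Eq. (8) is at least $\sqrt{x_0}/2$. So $\|\delta P_\Theta\|_2\le4\|\delta k(T)\|_2/\sqrt{x_0}$. ∎

The input determinants may come from unrelated Hartree–Fock branches at neighboring grid points. No matching of branches, phases or orbital labels is needed.

### D. Preserving Symmetry

**Corollary 2.** *If $F_*(\psi)>1/2$, there is a determinant of fidelity at least $c(F_*(\psi))$ that is invariant, up to phase, under every unitary or antiunitary orbital symmetry of $\psi$.*

*Proof.* The symmetries form a compact group. Let $\mu$ be the orbit of a best determinant, with Haar measure. By uniqueness of solutions to Eq. (5), $k(t)$ commutes with the group. Hence $B_\infty$ is invariant, and Corollary 1 applies. ∎

Section IV shows that this bound is optimal, even for a single reflection. Spin symmetry, which distinguishes restricted from unrestricted orbitals, costs nothing above the same threshold.

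**Theorem 4 (Spin Symmetry).** *If $\psi$ is an eigenvector of $S_z$ and $F_*(\psi)>1/2$, then every best determinant is an eigenvector of $S_z$. If $\psi$ is moreover a singlet, every best determinant is closed-shell.*

*Proof.* Let $\Phi$ be a best determinant and put $F=F_*(\psi)$. Diagonalize the compression of the spin-up projector to its occupied space. The resulting orbitals have the form $\sqrt{1-r_j}\,e_j+\sqrt{r_j}\,e_j'$ with $r_j\le1/2$. Here $e_j$ and $e_j'$ have opposite spin, and all the vectors that occur are orthonormal.

Expand $\Phi$ around $\Phi'=e_1\wedge\dots\wedge e_N$. The squared coefficients describe independent spin flips with probabilities $r_j$. Let $X$ and $X'$ count the flips that raise and lower $S_z$.

We claim that $\Pr(X=m)\le1/2$ for all $m\ge1$, and likewise for $X'$. For $m=1$ this follows from $\Pr(X\text{ odd})=\frac12\big(1-\prod(1-2r_j)\big)$, with the product over the raising flips. For $m\ge2$ it follows by induction on the number of orbitals, since adding one orbital takes a convex combination of the probabilities at $m$ and $m-1$.

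By conditioning, $\Pr(X-X'=m)\le1/2$ for $m\ne0$. So $\psi$ lies in the sector $X=X'$. The component of $\Phi$ in this sector is $u\Phi'+\zeta$, where $\zeta\perp\Phi'$ and $u^2=yy'$, with $y=\Pr(X=0)$ and $y'=\Pr(X'=0)$. The quantity $\|\zeta\|^2=\Pr(X=X'\ge1)$ obeys two bounds:

$$\|\zeta\|^2\le(1-y)(1-y')\le(1-u)^2,\qquad \|\zeta\|^2\le\tfrac12\big(1-\max(y,y')\big)\le\tfrac12(1-u).$$

The second bound and $u^2+\|\zeta\|^2\ge F>1/2$ give $u>1/2$. With $q=|\langle\Phi'|\psi\rangle|^2\le F$, the first gives

$$\sqrt F\le u\sqrt q+(1-u)\sqrt{1-q}.$$

For $q\le1/2$ the right side is at most $1/\sqrt2$, which is impossible. For $q>1/2$ it is less than $\sqrt q$ unless $u=1$. Thus $\Phi=\Phi'$.

For a singlet, apply this along every axis. The occupied space is then invariant under all spin rotations, so $\Phi$ is closed-shell. ∎

## IV. Limitations of Continuous References

We now show that no method does better than Theorem 3, even one that knows the exact ground states.

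Our examples use $N\ge3$ identical blocks of orbitals. We write $v^{\otimes N}$ for the state with one electron in the orbital $v$ of each block. References need not respect the blocks.

The arithmetic–geometric mean inequality for principal angles gives, for any two determinants with $N\ge2$,

$$|\langle\Theta|\Psi\rangle|\le\big(N^{-1}\operatorname{Tr}P_\Theta P_\Psi\big)^{N/2}\le N^{-1}\operatorname{Tr}P_\Theta P_\Psi . \tag{9}$$

In particular, $\sum_l|\langle\Theta|\Psi_l\rangle|\le1$ if the $\Psi_l$ have mutually orthogonal occupied spaces.

### A. Mountain Pass Bound

For $z\in\mathbb C$, let

$$\Phi_z=\big(\cos(z/\sqrt N)\,|0\rangle+\sin(z/\sqrt N)\,|1\rangle\big)^{\otimes N}.$$

For real $z$ and $z'$ these are determinants, and $\langle\Phi_z|\Phi_{z'}\rangle\to e^{-(z-z')^2/2}$ as $N\to\infty$.

**Lemma 2.** *For any sequence of $N$-electron determinants $\Theta_N$ with $N\to\infty$, a subsequence of the functions $f_N(z)=\langle\Theta_N|\Phi_z\rangle$ converges pointwise to $\tau e^{wz-z^2/2}$, for some $\tau,w\in\mathbb C$ with $|\tau|\le e^{-|w|^2/2}$.*

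*Proof.* We have

$$|f_N(z)|\le\|\Phi_z\|=\cosh(2\operatorname{Im}z/\sqrt N)^{N/2}\le e^{(\operatorname{Im}z)^2}. \tag{10}$$

By Montel's theorem, a subsequence converges to an entire function $f$. If $f=0$, take $\tau=0$.

Otherwise choose a real $z_0$ with $f(z_0)\neq0$. Taking overlaps between orbitals, we can write

$$f_N(z_0+z)=\det\big(\cos(z/\sqrt N)\,M+\sin(z/\sqrt N)\,M'\big),\qquad MM^\dagger+M'M'^\dagger\le1 .$$

The matrix $Z=M^{-1}M'$ satisfies

$$1+\|Z\|_2^2\le\det(1+ZZ^\dagger)\le|f_N(z_0)|^{-2}.$$

Hence the sum of the squared moduli of its eigenvalues is bounded, and so is $\operatorname{Tr}Z/\sqrt N$. Expanding the logarithm of the determinant gives

$$f_N(z_0+z)=f_N(z_0)\exp\big(-z^2/2+z\operatorname{Tr}Z/\sqrt N+o(1)\big).$$

So $f$ has the stated form. Equation (10) at $z=\bar w$ gives the bound on $\tau$. ∎

**Theorem 5 (Optimality).** *Let $1/2<F<2/3$ and $\epsilon>0$. For all large $N$ there is a continuous path of real states $\psi(s)$, $-1\le s\le1$, with $F_*(\psi(s))\ge F-\epsilon$, along which every reference has fidelity at most $c(F)+\epsilon$ somewhere.*

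*Proof.* Put $q=c(F)$, and define $u\in(0,1)$ and $\alpha>0$ by $u^2=e^{-\alpha^2}=q/(2-2q)$. Since $F\le2/3\le2-2q$, we have

$$Fu^2\le q. \tag{11}$$

Set

$$v_{\pm1}=\sqrt F\,\Phi_{\pm\alpha},\qquad v_0=\frac{\sqrt q}{1-u^2}\left(\frac{\Phi_\alpha+\Phi_{-\alpha}}{2u}-u^2\Phi_0\right),$$

and define $v_s$ by linear interpolation on $[-1,0]$ and on $[0,1]$. The limiting overlaps give

$$\langle\Phi_{\pm\alpha}|v_0\rangle\to\frac{\sqrt q\,(1+u^2)}{2u}=\sqrt F,\qquad \|v_0\|^2\to\frac{q(1+2u^2)}{2u^2}=1 .$$

We can therefore choose $\kappa_N\to1$ with $\kappa_N\|v_s\|<1$ for all $s$. Put

$$\psi(s)=\kappa_Nv_s+\sqrt{1-\kappa_N^2\|v_s\|^2}\;\Gamma,\qquad \Gamma=N^{-1/2}\sum_{l=2}^{N+1}|l\rangle^{\otimes N}.$$

By Eq. (9), $\Gamma$ has overlap at most $N^{-1/2}$ with any determinant. For $\pm s\ge0$, the fidelity of $\psi(s)$ with $\Phi_{\pm\alpha}$ tends to $F$ uniformly. This proves the claim about $F_*$.

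Suppose that, for infinitely many $N$, some reference $\Theta_N(s)$ has fidelity above $q+\epsilon$ everywhere. Put $m_\pm(s)=|\langle\Theta_N(s)|\Phi_{\pm\alpha}\rangle|$. Lemma 2 implies $m_+m_-\le u^2+o(1)$.

At $s=1$ we have $Fm_+^2\ge q+\epsilon-o(1)$. By Eq. (11), this forces $m_+>m_-$ for large $N$. In the same way, $m_->m_+$ at $s=-1$. By continuity, $m_+=m_-$ at some point $s_N$.

Apply Lemma 2 to $\Theta_N(s_N)$. The equality $m_+=m_-$ allows us to take $w=iy$ with $y$ real. Along the subsequence,

$$|\langle\Theta_N|v_{\pm1}\rangle|\to\sqrt F\,u|\tau|\le\sqrt q,\qquad |\langle\Theta_N|v_0\rangle|\to\sqrt q\,|\tau|\,\frac{|\cos\alpha y-u^2|}{1-u^2}.$$

We claim that $|\cos\alpha y-u^2|\le(1-u^2)e^{y^2/2}$. This is clear if $\cos\alpha y\ge u^2$. Otherwise it follows from

$$(1-u^2)(1+e^{y^2/2})\ge\frac{2\alpha^2+\alpha^2y^2/2}{1+\alpha^2}\ge\min\Big(2,\frac{\alpha^2y^2}{2}\Big)\ge1-\cos\alpha y ,$$

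where the first step uses $1-e^{-\alpha^2}\ge\alpha^2/(1+\alpha^2)$.

Since $|\tau|\le e^{-y^2/2}$, all three limits are at most $\sqrt q$. The vector $v_{s_N}$ is a convex combination of $v_{-1}$, $v_0$ and $v_1$. So the fidelity at $s_N$ is at most $q+o(1)$, a contradiction. ∎

The state $\psi(0)$ is invariant under the reflection $|1\rangle\mapsto-|1\rangle$, and every determinant with this symmetry has $m_+=m_-$. The same calculation therefore shows that Corollary 2 is optimal.

### B. Borsuk–Ulam Bound

At fidelity $1/2$ and below, one might hope that a few references together could cover all geometries. The number needed grows with the number of coordinates. We use a classical covering argument [13], together with the Borsuk–Ulam theorem, whose use against continuous approximation schemes is also classical [14].

**Theorem 6 (Number of References).**

*(a) If $\psi(R)$ is continuous, $F_*(\psi(R))\ge F>0$ and $\epsilon>0$, there are $d+1$ references such that at each $R$ one of them has fidelity at least $F-\epsilon$.*

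*(b) There is a continuous family with $F_*\ge1/(d+1)$ for which any $d$ references all have fidelity at most $(d+1)2^{-N}$ at a common point.*

*(c) For $d\ge2$, there is a continuous family with $F_*\ge1/2$ for which any $\lfloor d/2\rfloor$ references all have fidelity at most $2^{1-N}$ at a common point.*

*Proof.* (a) For $j=0,\dots,d$, shift a grid of side $h$ by $jh/(d+1)$ in every coordinate. Delete the points at distance less than $h/(2d+2)$ from its walls, which leaves disjoint closed cubes. Each coordinate of $R$ is this close to a wall for at most one $j$. Hence $R$ lies in a cube for some $j$.

For small $h$, a single determinant has fidelity at least $F-\epsilon$ throughout each cube. Let reference $j$ take these constant values on the cubes of grid $j$. On disjoint neighborhoods of the cubes, join them by paths to one fixed determinant.

(b) Identify $[0,1]^d$ homeomorphically with the simplex of probability vectors $p$. Put $\psi(p)=\sum_{l=0}^d\sqrt{p_l}\,\Psi_l$, where $\Psi_l=|l\rangle^{\otimes N}$. Given $d$ references $\Theta_j$, let $\mathcal U_l$ be the open set on which $p_l>0$ and $\operatorname{Tr}P_{\Theta_j}P_{\Psi_l}>N/2$ for some $j$.

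At any point, each $j$ can serve at most one $l$. So the $d+1$ sets $\mathcal U_l$ have no common point. Sperner's covering lemma states that open sets $\mathcal U_l\subset\{p_l>0\}$ which cover the simplex do have a common point. Hence some $p$ is uncovered. There, Eq. (9) bounds the overlap of every reference with $\psi(p)$ by $2^{-N/2}\sum_l\sqrt{p_l}\le2^{-N/2}\sqrt{d+1}$.

(c) Let $m=\lfloor d/2\rfloor$. For $x$ in the unit ball of a real $(m+1)$-dimensional space orthogonal to $|0\rangle$, put

$$\Psi_x=\Big(\sqrt{1-|x|^2/2}\,|0\rangle+x/\sqrt2\Big)^{\otimes N},\qquad \psi_x=\frac{\Psi_x+\Psi_{-x}}{\|\Psi_x+\Psi_{-x}\|}.$$

The fidelity of $\psi_x$ with $\Psi_x$ is $\frac12\big(1+(1-|x|^2)^N\big)\ge\frac12$. Since $\psi_x=\psi_{-x}$, the states with $|x|=1$ form a family over $\mathbb{RP}^m$.

By Whitney's theorem, $\mathbb{RP}^m$ embeds smoothly in the interior of $[0,1]^d$. Extend the family to the cube by shrinking $|x|$ to zero across a tubular neighborhood.

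Given $m$ references, consider the map from $S^m$ to $\mathbb R^m$ with components

$$x\mapsto\operatorname{Tr}\big[P_{\Theta_j([x])}(P_{\Psi_x}-P_{\Psi_{-x}})\big].$$

It is continuous and odd, so it has a zero by the Borsuk–Ulam theorem. For $|x|=1$, the occupied spaces of $\Psi_x$ and $\Psi_{-x}$ are orthogonal. At the zero, each $\operatorname{Tr}P_{\Theta_j}P_{\Psi_{\pm x}}$ is therefore at most $N/2$, and Eq. (9) completes the proof. ∎

For $d=1$, part (b) already shows that a single reference can be exponentially poor at $F=1/2$.

### C. Realization by Two-Body Hamiltonians

Each example above is the ground state of $1-|\psi\rangle\langle\psi|$, which has unit norm and unit gap. To obtain the form (1), we add one electron that acts as a clock, in the spirit of the constructions in Ref. [15].

**Lemma 3.** *Let $\psi(R)$ be a continuous family with one electron in each of $N\ge3$ blocks, and let $\epsilon>0$. There is a continuous Hamiltonian of the form (1), with one more electron, whose ground state is nondegenerate and within $\epsilon$ of $\psi(R)\wedge|\star\rangle$. Here $|\star\rangle$ is a fixed new orbital.*

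*Proof.* Expand $|\psi(R)\rangle\langle\psi(R)|=\sum_Wc_W(R)\,W$ in a basis of product unitaries $W=W_1\otimes\dots\otimes W_N$. With one electron per block, each $W_j$ is the action of a one-body operator.

Add a block with one electron and with orbitals $|\star\rangle$ and $|W,j\rangle$, for $1\le j<N$. For $\Lambda>2$, put

$$H=\Lambda(1-|\star\rangle\langle\star|)-\sum_W\Big(|W,1\rangle\langle\star|\,W_1+\sum_{j=2}^{N-1}|W,j\rangle\langle W,j-1|\,W_j+c_W|\star\rangle\langle W,N-1|\,W_N+\text{h.c.}\Big).$$

Every term is at most two-body and conserves the electron number $\mathcal N_j$ of each block. Adding a large multiple of the two-body operator $\sum_j(\mathcal N_j-1)^2$ confines the ground state to one electron per block.

In this sector the ground energy $E$ is at most $0$, because the $|\star\rangle$ block of $H$ vanishes. Change basis by $W_j\cdots W_1$ on the component $|W,j\rangle$. Each chain becomes $\Lambda-\mathsf A$, where $\mathsf A$ is the adjacency matrix of a path, and the last link carries $c_WW$.

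The resolvent $g=(\Lambda-E-\mathsf A)^{-1}$ has positive entries, by its Neumann series. The Schur complement of $H-E$ on the $|\star\rangle$ block is

$$-E-\sum_W\big(g_{11}+|c_W|^2g_{N-1,N-1}\big)-2g_{1,N-1}\,|\psi\rangle\langle\psi| .$$

It is positive semidefinite and singular, so its kernel is exactly the span of $\psi$. Hence the ground state is nondegenerate, and its $|\star\rangle$ component is proportional to $\psi$. Its other components are $O(1/\Lambda)$, uniformly in $R$. ∎

*Proof of Theorem 1.* Theorem 3 shows that the value is at least $c(F)$. The case $F=1$ is immediate, so let $F<1$ and take $F'$ slightly larger than $\max(F,1/2)$.

If $F<2/3$, use the path of Theorem 5 for $F'$, depending on the first coordinate only. If $F\ge2/3$, use the constant state $\sqrt{F'}\,|0\rangle^{\otimes N}+\sqrt{1-F'}\,|1\rangle^{\otimes N}$, which has $F_*=F'$ by Eq. (9). Since $c$ is continuous, the value is at most $c(F)$.

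To pass to Hamiltonians of the form (1), apply Lemma 3. We must check that the extra electron does not help a reference. Annihilating $|\star\rangle$ and projecting onto the original orbitals maps a determinant to a multiple of a determinant, with norm at most one. A reference with everywhere positive fidelity for $\psi(R)\wedge|\star\rangle$ thus yields, after normalization, a reference for $\psi(R)$ that is at least as good. ∎

## V. Examples

The cost of continuity is small except close to the threshold, where $c(F)\sim2\sqrt{2F-1}$.

| Pointwise fidelity $F$ | 0.50 | 0.51 | 0.55 | 9/16 | 0.60 | 0.65 | 2/3 |
|---|---|---|---|---|---|---|---|
| Continuous fidelity $c(F)$ | 0 | 0.246 | 0.463 | 1/2 | 0.580 | 0.649 | 2/3 |

### A. The H$_2$ Molecule

In a minimal basis the ground state is $\cos\phi\,|\sigma_g^2\rangle-\sin\phi\,|\sigma_u^2\rangle$, where $\phi$ approaches $\pi/4$ from below at dissociation. Equation (9) gives $F_*=\cos^2\phi$. The threshold $1/2$ is therefore the fidelity of one fully broken bond.

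Beyond the Coulson–Fischer point, the two unrestricted solutions use the orbitals $\cos\theta\,\sigma_g\pm\sin\theta\,\sigma_u$, with $\theta<\pi/4$. If we average them with equal weights, $Q$ projects onto $\sigma_u$ at all times. The flow shrinks $\theta$ to zero and returns $|\sigma_g^2\rangle$. This is the best determinant, and it is closed-shell as Theorem 4 requires.

### B. Natural Orbitals

A simpler candidate for a smooth reference occupies the $N$ leading natural orbitals of $\psi$. It fails at every fixed $F<1$. Take

$$\psi\propto\sqrt F\,|0\rangle^{\otimes N}+\sqrt{1-F}\,|+\rangle^{\otimes N}.$$

The density matrix of each block tends to $F|0\rangle\langle0|+(1-F)|+\rangle\langle+|$. Its leading eigenvector is neither $|0\rangle$ nor $|+\rangle$, so the natural-orbital determinant has exponentially small fidelity.

### C. Product States

If all the inputs to the flow are product states, then $k(t)$ is block diagonal. So $B_T$ has a definite number of electrons in each block. That number is one, because $B_T$ overlaps $\xi$, and hence the average is again a product state. The examples of Sec. IV are also states of qudits. The law $c(F)$ therefore holds unchanged for product-state references of qudit systems.

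## VI. Conclusion

We have determined how much fidelity a reference determinant must give up, in the worst case, to vary continuously with the nuclei. Whenever determinants of fidelity above one half are available, their bifurcations and jumps can be removed by classical preprocessing. The generative model then has a smooth target, and its initial overlap does not decay with system size. No other procedure has a better guarantee.

These results concern the reference and do not imply that a given circuit can be trained. The hard examples are model Hamiltonians whose coefficients are not Coulomb integrals, and in the two-body versions we do not control the ratio of the gap to the norm. At $F=1/2$, Theorem 6 fixes the number of references only to within a factor of two. It would be useful to find the exact number, and to test the averaging flow on strongly correlated molecules.
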